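# Separable Non-negative Matrix Factorization with Adversarial Foreground at Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Sindhwani proposed separable NMF as a higher-rank version of the median filter and as an alternative to Robust PCA. We ask whether anchor columns provably make foreground-background separation easier. We give a spectral algorithm that recovers a separable matrix with well-conditioned, well-spread factors after an adversary has changed a constant fraction of every row and column. The fraction does not depend on the rank, which may be linear in the dimension $n$. For random factors, polynomial-time recovery remains possible when up to $\sqrt n/\log^3 n$ anchors are missing. With $n^{1/2+\delta}$ anchors missing, it would refute the planted sparse vector conjecture. Thus it is the number of missing anchors, rather than the rank, that governs tractability.

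## 1 Introduction

A non-negative matrix $L$ is $r$-separable if, up to the order of its columns, $L=[W,\ WH]$ with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. The columns of $W$ are called anchors. Separability was introduced by Donoho and Stodden (2003), and Arora et al. (2012) showed that it makes non-negative matrix factorization (NMF) solvable in polynomial time.

Kumar and Sindhwani (2013) used it for a different purpose. They model a frame-by-pixel video matrix as $X=L+S$, with a separable background $L$ and a sparse foreground $S$. Separability takes the place of the nuclear-norm relaxation used in Robust PCA, and they observe that a rank-one case of their model is the median filter. Their correctness theorem concerns uncorrupted data, and in their experiments the method is about as accurate as Robust PCA.

This leaves a basic question. *Is there a foreground that can be removed efficiently only because the background has anchors?* The median filter suggests where to look. It tolerates a constant fraction of errors wherever they fall, whereas the standard guarantees for Robust PCA with arbitrary error locations allow a fraction of order $1/r$.

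We prove the following.

1. **With all anchors present**, a constant fraction of adversarial errors can be corrected under deterministic conditions that do not involve the rank (Theorems 3.1 and 5.1). The algorithm uses two SVDs per iteration and converges linearly from zero. The conditions hold for random factors with $r\le c\min(m,n)$, including uniform $W$ with Dirichlet $H$ (Theorem 5.2).
2. **With at most $\sqrt n/\log^3n$ anchors missing**, random backgrounds can still be recovered in polynomial time, over the same range of $r$ (Theorems 4.1 and 5.2).
3. **With $n^{1/2+\delta}$ anchors missing**, recovery is at least as hard as a planted sparse vector problem that is conjectured to be intractable (Theorem 5.3). This is so even if a $1-o(1)$ fraction of the anchors is present. Unconditionally, the convex program of Robust PCA fails at an error fraction of about $1/\sqrt r$, with or without anchors (Proposition 5.1).

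Our constant fraction is very small and depends on the condition numbers of the factors. We make no empirical claims.

**Related Work:** For arbitrary error locations, Chandrasekaran et al. (2011), Hsu et al. (2011), Netrapalli et al. (2014) and Yi et al. (2016) prove recovery under incoherence. The best of these bounds allow a fraction of order $1/r$ per row and column. Candès et al. (2011) allow a constant fraction at high rank, but require random locations. Robust CUR methods (Cai et al., 2021) work with actual columns, again under incoherence. Analyses of near-separable NMF (Arora et al., 2012; Gillis and Vavasis, 2014; Barbarino and Gillis, 2024) need no spread condition, but their error bounds scale with the perturbation and do not give exact recovery.

Several of our tools are borrowed. The trimming operator is that of Yi et al. (2016). Spread subspaces come from the study of Euclidean sections (Guruswami et al., 2010). Certificates of spread in dimension up to $\sqrt n$ go back to Barak et al. (2012), and imposing a certificate on the unknown follows Hopkins and Li (2018) and Kothari et al. (2018). Planted vectors were used as an obstruction to robust estimation by d'Orsi et al. (2020). The new ingredient is the contraction supplied by the anchors (Lemma 3.4).

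## 2 Geometric Intuition

Let $U$ and $V$ be the column and row spaces of the background, and suppose that neither contains a nearly sparse vector. Given an estimate, we can discard the largest residuals and add the remaining ones back. This almost removes any error whose columns lie in $U$ or whose rows lie in $V$, because such an error has little mass on the discarded entries.

What survives is a sparse error nearly orthogonal to both spaces, which we call a *ghost*. For example, an object that stands still for some time contributes a sparse rank-one matrix. Once the estimate has absorbed it, it leaves no residual and looks like one more direction of the background. Removing it amounts to finding a sparse vector in a subspace, which is believed to be hard in dimension above $\sqrt n$.

Anchors avoid this search. They form a block with exactly $r$ columns, and all $r$ dimensions are already used by a well-conditioned basis of $U$. A ghost can tilt the span of this block, but it cannot occupy a dimension of its own. A steep tilt creates a large singular value and can be filtered out. A moderate tilt leaves the span at a definite angle from the ghost, so projecting onto the span shrinks the ghost by a constant factor. The projection creates new errors along $U$ and $V$, and the next trimming step removes them.

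## 3 Separable NMF with Adversarial Errors

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. The matrix $Y|_\Omega$ is $Y$ with its entries outside $\Omega$ set to zero.

A set of entries is *column $\alpha$-sparse* if it contains at most an $\alpha$ fraction of each column. It is *$\alpha$-sparse* if the same also holds for each row. We apply these terms to matrices through their supports. A subspace $U\subseteq\mathbb R^m$ is *$(\beta,\gamma)$-spread* if $\|u|_J\|\le\gamma\|u\|$ whenever $u\in U$ and $|J|\le\beta m$.

For now the anchor positions are known and the data are normalized; Section 5.1 supplies these steps. We observe an anchor block and a block of other columns,
$$X_A=W+S_A+N_A\in\mathbb R^{m\times(r-k)},\qquad X'=B+S'+N'\in\mathbb R^{m\times n}.$$
Here $k$ counts missing anchors, so the separable case is $k=0$. Fix $\kappa\ge1$ and $\beta\in(0,1)$, and put
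$$\gamma=10^{-5}\kappa^{-4},\qquad \alpha=\beta\gamma^2/6 .$$

*Assumption 1:* $B$ has rank $r$. The columns of $W$ are linearly independent and lie in the column space $U$ of $B$. The nonzero singular values of both matrices lie in $[1/\kappa,1]$.

*Assumption 2:* $U$ and the row space $V$ of $B$ are $(\beta,\gamma)$-spread.

*Assumption 3:* $S'$ is $\alpha$-sparse, $S_A$ is column $\alpha$-sparse, and $\|N_A\|_F,\|N'\|_F\le\eta$.

Let $P_U,P_V,P_W$ be the orthogonal projectors onto $U$, $V$ and the span of $W$, and write $P^\perp=I-P$. Define the seminorm $|Z|_\beta=\max\|Z|_\Omega\|_F$, where the maximum is over $\beta$-sparse $\Omega$. If the columns of $Z$ lie in $U$, or its rows lie in $V$, then $|Z|_\beta\le\gamma\|Z\|_F$. Hence every $Z$ satisfies
$$|Z|_\beta\le\|P_U^\perp ZP_V^\perp\|_F+2\gamma\|Z\|_F.\tag{1}$$

**Trimming Step:** The operator $\mathcal T_c$ sets to zero the $\lfloor\beta m/2\rfloor$ entries of largest modulus in each column. The operator $\mathcal T$ sets such an entry to zero only if it is also among the $\lfloor\beta n/2\rfloor$ largest in its row. Ties are broken by index.

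**Projection Step:** Let $q$ be the piecewise linear function with $q(0)=0$, $q=1$ on $[1/\kappa,1]$ and $q=0$ on $[2,\infty)$, interpolated linearly in between. For a matrix with SVD $Y=\sum_i\sigma_iu_iv_i^T$, put
$$Q(Y)=\sum_i q(\sigma_i)u_iu_i^T,\qquad \Pi(Y)=\sum_i\min(\sigma_i,1)u_iv_i^T .$$
Then $0\preceq Q(Y)\preceq I$, $Q(B)=P_U$ and $Q(W)=P_W$. The map $\Pi$ is the Frobenius projection onto the unit ball of the spectral norm. It is therefore non-expansive and fixes $B$ and $W$.

> **Algorithm 1.**
>
> **Input:** $X_A$, $X'$, $\kappa$, $\beta$, and a number of iterations $t$.
>
> **Initialize:** $\hat W\leftarrow0$, $\hat B\leftarrow0$.
>
> **Repeat $t$ times:**
> 1. *Trimming:* $C\leftarrow\hat W+\mathcal T_c(X_A-\hat W)$ and $M\leftarrow\hat B+\mathcal T(X'-\hat B)$.
> 2. *Projection:* $\hat W\leftarrow\Pi(Q(M)\,C)$ and $\hat B\leftarrow Q(C)\,\Pi(M)$.

Each block is thus filtered through the other. The next four lemmas hold for every $k$.

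**Lemma 3.1.** *Let $Y=D+S+N$ with $S$ $\alpha$-sparse. Then $\mathcal T(Y)=D-D|_\Omega+R$, where $\Omega$ is $\beta$-sparse and $\|R\|_F\le\gamma\|D\|_F+2\|N\|_F$. The same holds for $\mathcal T_c$ with column sparsity in place of sparsity.*

*Proof.* Let $\Omega$ be the union of the trimmed set and the support of $S$. It is $\beta$-sparse. The remainder $R$ equals $N$ outside $\Omega$, equals $Y$ on the untrimmed part of the support of $S$, and vanishes elsewhere.

An untrimmed entry $(i,j)$ fails the test in its row or in its column. In the first case, more than $\beta n/2$ entries of row $i$ have modulus at least $|Y_{ij}|$, and at least $\beta n/3$ of them lie outside the support of $S$. The second case is symmetric. With $E=D+N$, this gives
$$Y_{ij}^2\le\frac{3}{\beta n}\sum_l E_{il}^2+\frac3{\beta m}\sum_l E_{lj}^2 .$$
Summed over the support of $S$, the right side is at most $(6\alpha/\beta)\|E\|_F^2=\gamma^2\|E\|_F^2$. Hence $\|R\|_F\le\|N\|_F+\gamma\|D+N\|_F$. For $\mathcal T_c$ only the column term occurs. ∎

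**Lemma 3.2.** *For all $Y,Y'$ of the same size, $\|Q(Y)-Q(Y')\|_F\le2\kappa\|Y-Y'\|_F$.*

*Proof.* The function $f(x)=q(|x|)$ is $\kappa$-Lipschitz. For symmetric matrices $E,E'$ with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,
$$u_i^T\big(f(E)-f(E')\big)u_j'=\big(f(\lambda_i)-f(\lambda_j')\big)\,u_i^Tu_j'.$$
Thus $\|f(E)-f(E')\|_F\le\kappa\|E-E'\|_F$. Apply this to $E=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ and the corresponding $E'$. The upper left block of $f(E)$ is $Q(Y)$. ∎

Now fix an iteration. Measure the errors at its start by
$$e=\|\hat W-W\|_F,\qquad d=|\hat B-B|_\beta+\gamma\|\hat B-B\|_F,$$
and write $e^+,d^+$ for their values at its end. Put $\mu=\|M-B\|_F$ and $\nu=\mu+4\kappa(e+\eta)$.

Since $U$ is spread, $\|P_Ux\|\le\gamma\|x\|$ for every $x$ with at most $\beta m$ nonzero entries. Lemma 3.1 therefore gives
$$\mu\le d+2\eta,\qquad\|C-W\|_F\le2(e+\eta),\qquad\|P_U(C-W)\|_F\le2(\gamma e+\eta).\tag{2}$$

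**Lemma 3.3.** $e^+\le e/2+10\kappa\mu+3\eta$.

*Proof.* Let $\Delta=Q(M)-P_U$, so that $\|\Delta\|_F\le2\kappa\mu$. Write $Q(M)C=W+E+F$, where
$$E=P_U(C-W)+\Delta W,\qquad F=\Delta(C-W).$$
By (2), $\|E\|_F\le2(\gamma e+\eta)+2\kappa\mu$ and $\|F\|_*\le\|\Delta\|_F\|C-W\|_F\le4\kappa\mu(e+\eta)$.

Let $Z=\Pi(W+F)-W$. The optimality condition for the projection gives $\|Z\|_F^2\le\langle F,Z\rangle$. Since $\|Z\|\le2$, this is at most $2\|F\|_*$. Hence
$$\|Z\|_F\le\sqrt{8\kappa\mu(e+\eta)}\le(e+\eta)/4+8\kappa\mu .$$
Finally, $e^+\le\|E\|_F+\|Z\|_F$ because $\Pi$ is non-expansive. ∎

**Lemma 3.4.** *Let $Z=Q(C)\Pi(M)-P_WB$. Then*
$$\|Z\|_F\le\nu,\qquad\|(I-Q(C))\Pi(M)-P_W^\perp B\|_F\le\nu,$$
$$|Z|_\beta\le\Big(1-\frac1{8\kappa^2}\Big)\mu+4\kappa(\gamma e+\eta)+2\gamma\nu .$$

*Proof.* We have $Z=Q(C)(\Pi(M)-B)+(Q(C)-P_W)B$. Lemma 3.2 and (2) give the first bound. The second follows in the same way with $I-Q(C)$ in place of $Q(C)$.

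For the third, let $C_0=C-P_U(C-W)$, so that $P_UC_0=W$. A vector $x$ in the range of $Q(C_0)$ is a combination of left singular vectors of $C_0$ with singular values in $(0,2)$. Hence $x=C_0z$ for some $z$ with $\|z\|\ge\|x\|/2$. Because $W$ has full column rank,
$$\|P_Ux\|=\|Wz\|\ge\frac{\|x\|}{2\kappa}.$$
It follows that
$$\|P_U^\perp Q(C_0)\|\le\sqrt{1-1/(4\kappa^2)}\le1-1/(8\kappa^2).$$

Next, $\|Q(C)-Q(C_0)\|_F\le4\kappa(\gamma e+\eta)$ by Lemma 3.2 and (2). Also $\|\Pi(M)\|\le1$ and $\|\Pi(M)P_V^\perp\|_F=\|(\Pi(M)-B)P_V^\perp\|_F\le\mu$. Therefore
$$\|P_U^\perp ZP_V^\perp\|_F=\|P_U^\perp Q(C)\Pi(M)P_V^\perp\|_F\le\Big(1-\frac1{8\kappa^2}\Big)\mu+4\kappa(\gamma e+\eta).$$
Now apply (1). ∎

These lemmas combine to give global linear convergence.

**Theorem 3.1.** *Suppose that $k=0$ and Assumptions 1–3 hold. After $t$ iterations of Algorithm 1,*
$$\|\hat W-W\|_F+\|\hat B-B\|_F\le\gamma^{-1}\Big(2\sqrt r\,\exp\big(-t/(16\kappa^2)\big)+112\kappa^3\eta\Big).$$

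*Proof.* Here $P_WB=B$, so the matrix $Z$ of Lemma 3.4 is the new error in $\hat B$. Thus
$$d^+\le\Big(1-\frac1{8\kappa^2}\Big)\mu+4\kappa(\gamma e+\eta)+9\gamma\nu.\tag{3}$$
The last term could be $3\gamma\nu$; the slack is for Section 4.

Let $\lambda=1/(320\kappa^3)$ and $\Phi=d+\lambda e$. By (3) and Lemma 3.3,
$$\Phi^+\le\Big(1-\frac1{8\kappa^2}+9\gamma+\frac1{32\kappa^2}\Big)\mu+\Big(\frac12+12800\kappa^4\gamma\Big)\lambda e+5\kappa\eta .$$
Both coefficients in parentheses are at most $1-1/(16\kappa^2)$. Since $\mu\le d+2\eta$,
$$\Phi^+\le\Big(1-\frac1{16\kappa^2}\Big)\Phi+7\kappa\eta .$$
Initially $\Phi\le2\sqrt r$. Since $\lambda\ge\gamma$, the error in the statement is at most $\Phi/\gamma$. Summing the geometric series completes the proof. ∎

**Remarks:**

(1) We treat SVDs and convex programs as solved exactly. A numerical error $\varepsilon'$ in a projection step adds $O(\varepsilon')$ to $\Phi^+$, so such errors do not accumulate.

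(2) Incoherence cannot replace Assumption 2. A block-diagonal matrix with $r$ equal all-ones blocks has perfectly incoherent row and column spaces, but it is itself $1/r$-sparse.

(3) The role of the anchors is computational. Suppose that $B$ and $B'$ both satisfy Assumption 2 and that $D=B-B'$ is $\beta$-sparse. The rows of $DP_V$ lie in $V$, and the columns of $DP_V^\perp=-B'P_V^\perp$ lie in the column space of $B'$. Hence $\|D\|_F=|D|_\beta\le2\gamma\|D\|_F$, so $D=0$. Thus $B$ is identifiable without anchors.

## 4 Separable NMF with Missing Anchors

When $k>0$, the anchors account for $P_WB$ but not for the rank-$k$ matrix $B^\circ=P_W^\perp B$. We recover this part using a certificate that its row space is spread. Take an $n\times k$ matrix whose columns are an orthonormal basis of that row space, and let $v_1,\dots,v_n\in\mathbb R^k$ be its rows. Put
$$F(c)=\sum_jc_j\big(v_jv_j^T-I/n\big),\qquad\tau=\frac{\gamma^4}{4\beta n}.$$

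*Assumption 4:* $\beta\le\gamma^2/2$, and $\|F(c)\|_F^2\le\tau\|c\|^2$ for all $c\in\mathbb R^n$.

Given $Y\in\mathbb R^{m\times n}$ with columns $Y_j$, consider the following program. Its variables are vectors $b_j\in\mathbb R^m$ and symmetric matrices $\Lambda_j\succeq b_jb_j^T$, and we write $\Lambda=\sum_j\Lambda_j$. We minimize
$$\sum_j\big(\operatorname{tr}\Lambda_j-2\langle Y_j,b_j\rangle+\|Y_j\|^2\big)$$
subject to the condition that
$$p(c,y,z)=\tau\|c\|^2\,y^T\Lambda y+z^T\Lambda z-2\sum_jc_j\,z^T(\Lambda_j-\Lambda/n)\,y$$
is a sum of squares of polynomials in $(c,y,z)$.

The polynomial $p$ has degree four and depends linearly on the $\Lambda_j$. This is therefore a semidefinite program of polynomial size. Let $\mathcal D(Y)=[b_1,\dots,b_n]$ at an optimum.

**Lemma 4.1.** *Suppose that Assumptions 1, 2 and 4 hold and that $\|Y-B^\circ\|_F\le\nu$. Then $Z=\mathcal D(Y)-B^\circ$ satisfies $\|Z\|_F\le2\nu$ and $|Z|_\beta\le4\gamma\nu$.*

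*Proof.* We first show that $B^\circ$ gives a feasible point. Its columns have the form $b_j=Rv_j$ for some $m\times k$ matrix $R$. Take $\Lambda_j=b_jb_j^T$, and write $\bar y=R^Ty$, $\bar z=R^Tz$ and $F=F(c)$. Then
$$p=\|\bar z-F\bar y\|^2+\big(\|F\|_F^2\|\bar y\|^2-\|F\bar y\|^2\big)+\big(\tau\|c\|^2-\|F\|_F^2\big)\|\bar y\|^2 .$$
The second term is a sum of squares by Lagrange's identity, applied to each row of $F$. The third is a product of two non-negative quadratic forms, so it is also a sum of squares. Hence the optimal value is at most $\nu^2$.

At the optimum, put $s=\sum_j\operatorname{tr}(\Lambda_j-b_jb_j^T)\ge0$ and $h=\|\mathcal D(Y)-Y\|_F$. The objective equals $s+h^2\le\nu^2$, so
$$s+\|Z\|_F^2\le\nu^2-h^2+(h+\nu)^2\le4\nu^2.\tag{4}$$
This proves the first claim.

Let $|J|\le\beta n$. Evaluate $p\ge0$ with $c$ the indicator vector of $J$ and $z=\gamma^2y/2$. This gives, for every $y$,
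$$\sum_{j\in J}(y^Tb_j)^2\le\sum_{j\in J}y^T\Lambda_jy\le(\beta+\gamma^2/2)\,y^T\Lambda y\le\gamma^2y^T\Lambda y .$$
The columns of $B^\circ$ lie in $U$, so $P_U^\perp Z=P_U^\perp\mathcal D(Y)$. Apply the last display with $y$ equal to each row of $P_U^\perp$ in turn. By (4),
$$|P_U^\perp Z|_\beta^2\le\gamma^2\operatorname{tr}(P_U^\perp\Lambda P_U^\perp)\le\gamma^2\big(s+\|P_U^\perp Z\|_F^2\big)\le4\gamma^2\nu^2 .$$
Also $|P_UZ|_\beta\le\gamma\|Z\|_F\le2\gamma\nu$. Adding the two parts proves the second claim. ∎

**Theorem 4.1.** *Suppose that Assumptions 1–4 hold. Replace the update of $\hat B$ in Algorithm 1 by*
$$\hat B\leftarrow Q(C)\Pi(M)+\mathcal D\big((I-Q(C))\Pi(M)\big).$$
*Then the bound of Theorem 3.1 holds.*

*Proof.* By Lemma 3.4, the input of $\mathcal D$ is within $\nu$ of $B^\circ$. The new error is the sum of the matrices called $Z$ in Lemmas 3.4 and 4.1. The second of these adds at most $4\gamma\nu+2\gamma\nu$ to $d^+$, so (3) still holds. The rest of the proof is unchanged. ∎

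A feasible point within $\varepsilon'^2$ of the optimal value only replaces $\nu$ by $\nu+\varepsilon'$ in Lemma 4.1, so approximate solutions suffice here too.

## 5 Foreground-background Separation

### 5.1 The complete procedure

Let $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$ with $m,n\ge5$, and let $A\subseteq\{1,\dots,r\}$ have size $r-k$. The background $L$ is obtained from $WH$ by inserting the columns of $W_A$ at arbitrary positions. We observe $X=L+S$.

Non-negative factors usually have one large singular value, caused by their means. We remove it by differencing frames and pixels. Let $\nabla$ be the matrix that takes differences of consecutive rows.

Call $(W,H)$ *$(\kappa_0,\beta)$-regular* if $\nabla W$ and $\nabla H^T$ both have rank $r$, condition number at most $\kappa_0$, and $(\beta,\gamma)$-spread column spaces. Here $\kappa=4\kappa_0^4$ and $\gamma=10^{-5}\kappa^{-4}$. Put $\alpha_0=\beta\gamma^2/30$. Call $S$ *admissible* if it has at most $\alpha_0m$ nonzero entries per column and $\alpha_0n$ per row. The algorithm is given $r,k,\kappa_0,\beta$.

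**Theorem 5.1.** *Let $(W,H)$ be $(\kappa_0,\beta)$-regular and let $S$ be admissible.*

*(a) Suppose that the anchor positions are known. If $k>0$, suppose also that the blocks $\nabla W_A$ and $\nabla WH\nabla^T$ satisfy Assumption 4. Then $L$ can be computed to entrywise error $\varepsilon$ using $O\big(\kappa^2\log(\kappa mn(1+\|L\|/\varepsilon))\big)$ iterations.*

*(b) Suppose that $k=0$, and that $H\ge0$ has column sums at most $1$ and entries at most $0.999$. Then the anchor positions can be found in polynomial time.*

*Proof.* (a) Form $\nabla X_A$ and $\nabla X'\nabla^T$. Differencing multiplies the number of errors per row or column by at most four, so Assumption 3 holds with $\eta=0$. Assumption 2 holds by regularity.

In each block, the nonzero singular values of the true part differ by a factor at most $\kappa_0^2$. Trim the block, take its Frobenius norm, and divide by the square root of the true rank. By Lemma 3.1, the resulting number $f$ is within a factor $1\pm2\gamma$ of the root mean square of these singular values. Dividing the block by $2\kappa_0^2f$ therefore gives Assumption 1. Theorem 3.1 or 4.1 now recovers both differenced blocks to Frobenius error $\varepsilon'/\sqrt{mn}$, where $\varepsilon'=\varepsilon/4$.

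It remains to undo the differencing. Let $L'=WH$. Partial sums give a matrix $\hat Z$ whose entries are within $\varepsilon'$ of $L'_{ij}-u_i-v_j$, where $u_i=L'_{i1}-L'_{11}$ and $v_j=L'_{1j}$. Put $Y=X'-\hat Z$ and
$$\hat u_i=\operatorname{median}_j\,(Y_{ij}-Y_{1j}),\qquad\hat v_j=\operatorname{median}_i\,(Y_{ij}-\hat u_i).$$
Fewer than half of the terms in each median are corrupted. Hence $|\hat u_i-u_i|\le2\varepsilon'$ and $|\hat v_j-v_j|\le3\varepsilon'$. The estimate $\hat Z_{ij}+\hat u_i+\hat v_j$ has error at most $6\varepsilon'$, and halving $\varepsilon'$ gives the claim. Each anchor column is restored in the same way from its partial sums and one median.

(b) Let $\sigma=\|\nabla W\|$. Every column of $\nabla L$ has the form $\nabla Wh$ with $\|h\|\le1$. By Lemma 3.1, the corresponding column of $\mathcal T_c(\nabla X)$ is within $2\gamma\sigma$ of it.

Following Arora et al. (2012), compute the distance from each trimmed column to the convex hull of the origin and the other trimmed columns. For a non-anchor this distance is at most $4\gamma\sigma$. For the $i$th anchor, every convex combination of the other coefficient vectors has $i$th coordinate at most $0.999$. Its distance is therefore at least $10^{-3}\sigma/\kappa_0-4\gamma\sigma>4\gamma\sigma$. The $r$ largest distances identify the anchors. ∎

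### 5.2 Random backgrounds

Call a random variable $\xi$ *$K$-regular* if $\operatorname{Var}\xi\ge K^{-2}$ and $\mathbb E\exp(|\xi-\mathbb E\xi|/K)\le2$. Its mean is unrestricted. We consider two models.

- *Independent model.* All entries of $W$ and $H$ are independent and $K$-regular. The rows of $W$ are identically distributed, as are the columns of $H$.
- *Dirichlet model.* $W$ is as above. Independently, the columns of $H$ are i.i.d. Dirichlet with known parameters $a_1,\dots,a_r\in[1/K,1]$.

The second model is the uniform–Dirichlet design used in the experiments of Kumar and Sindhwani, with parameters bounded away from zero.

**Theorem 5.2.** *For every $K\ge1$ there are constants $c,\alpha_0>0$ with the following property. Let*
$$\log^2n\le r\le c\min(m,n),\qquad k\le\sqrt n/\log^3n .$$
*In either model, with probability $1-o(1)$ as $n\to\infty$, the following holds simultaneously for all admissible $S$. Without being told the anchor positions, one can compute $L$ from $L+S$ to entrywise error $\varepsilon$, in time polynomial in $m$, $n$ and $\log(2+\|L\|/\varepsilon)$.*

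The proof is in the Appendix. In particular, $S$ may be chosen with full knowledge of $L$.

### 5.3 Limits of recovery without anchors

Robust PCA minimizes $\|L\|_*+\lambda\|S\|_1$ subject to $L+S=X$. Its standard optimality condition shows that it cannot match Theorem 5.2.

**Proposition 5.1.** *Let $L$ be any $m\times n$ matrix of rank $r$. Let $S$ equal a positive constant on a $p\times q$ block with $pq>mn/r$, and vanish elsewhere. Then $(L,S)$ is not a minimizer for any $\lambda>0$.*

*Proof.* Otherwise some $Y$ lies in both $\partial\|L\|_*$ and $\lambda\,\partial\|S\|_1$. The first inclusion gives $\|Y\|\le1$ and $\|Y\|_F^2\ge r$. The second gives $|Y_{ij}|\le\lambda$, with $Y_{ij}=\lambda$ on the block. Hence $\lambda^2pq\le1$ and $r\le\lambda^2mn$, a contradiction. ∎

For general algorithms we use the planted sparse vector problem with parameters $(N,k,\rho)$. One observes $Y=[v,\ \Gamma]\,O$, where the following three objects are independent:

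- $v\in\mathbb R^N$ has independent entries, equal to $0$ with probability $1-\rho$ and drawn from $\mathcal N(0,1/\rho)$ otherwise;
- $\Gamma$ is an $N\times(k-1)$ standard Gaussian matrix;
- $O$ is a uniformly random orthogonal matrix.

The task is to estimate $\pm v/\|v\|$ to error $o(1)$ with probability $1-o(1)$. Mao and Wein (2021) prove that low-degree tests cannot detect $v$ when $k\rho$ exceeds $\sqrt N$ by a polylogarithmic factor. They conjecture that no polynomial-time algorithm estimates $v$ in this regime.

**Theorem 5.3.** *Fix any $\alpha_0\in(0,1)$. Let $m=n$ and $2\le k\le r\le n$, with $k=o(n)$. Let the entries of $W$ and $H$ be independent $\mathcal N(a,1)$ with $a=3\sqrt{\log n}$. Suppose that a polynomial-time algorithm, told the anchor positions, estimates $WH$ to Frobenius error $o(n)$ with probability $1-o(1)$, uniformly over fixed admissible $S$. Then the planted sparse vector problem with parameters $(2n,k,\alpha_0/2)$ is solvable in polynomial time.*

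*Proof.* Split $Y$, $v$ and $\Gamma$ into upper and lower halves, indexed by $1$ and $2$. Then
$$Y_1Y_2^T=v_1v_2^T+\Gamma_1\Gamma_2^T .$$

Consider the contribution to $WH$ of the $k$ components without anchors. Rotate $\mathbb R^k$ so that the all-ones vector becomes $\sqrt k\,e_1$. This shows that the contribution has the law of
$$(a\sqrt k\,\mathbf 1+g)(a\sqrt k\,\mathbf 1+g')^T+\Gamma_1\Gamma_2^T,$$
where $g,g'$ are independent standard Gaussian vectors.

Sample $g$, $g'$, the columns $W_A$ and the corresponding rows $H^A$. Give the algorithm the anchors $W_A$ and the block
$$X'=W_AH^A+(a\sqrt k\,\mathbf 1+g)(a\sqrt k\,\mathbf 1+g')^T+Y_1Y_2^T .$$
This is a background with the required law, plus the independent foreground $v_1v_2^T$. With probability $1-o(1)$, this foreground is admissible and $\|v_1\|,\|v_2\|=(1+o(1))\sqrt n$.

Subtracting the estimate from $X'$ gives $v_1v_2^T$ up to error $o(n)$. The top right singular vector $w$ of the difference is therefore within $o(1)$ of $\pm v_2/\|v_2\|$.

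Since $k=o(n)$, with probability $1-o(1)$ all singular values of each $\Gamma_i$ are $(1+o(1))\sqrt n$ and $\|\Gamma_i^Tv_i\|=o(n)$. All singular values of $Y_1$ and $Y_2$ are then $(1+o(1))\sqrt n$ as well. Hence $\|YY_2^+\|=O(1)$ and $YY_2^+v_2=v$, where $Y_2^+$ is the pseudoinverse. Normalizing $YY_2^+w$ solves the problem. ∎

These factors are non-negative with probability $1-o(1)$, and they belong to the independent model with an absolute constant $K$. Deleting further anchors cannot make it easier to estimate $WH$. Under the conjecture, Theorems 5.2 and 5.3 therefore place the threshold for this model at $k=n^{1/2+o(1)}$, for every rank $n^{1/2+\delta}\le r\le cn$.

## 6 Conclusion and Future Work

Anchors make it possible to correct a constant fraction of adversarial errors at linear rank. Under the planted sparse vector conjecture, all but about $\sqrt n$ of them are needed. The benefit comes from the well-conditioned square basis that they provide; the iteration itself does not use non-negativity. It remains open to obtain a practical value of $\alpha_0$, and to remove its dependence on the condition number of $W$.

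## Appendix A: Random Backgrounds

Implicit constants below depend only on $K$, unless stated otherwise.

**Lemma A.1.** *Let $\Xi$ be a $p\times r$ matrix with independent entries and identically distributed rows. Suppose that each entry is the difference of two independent copies of a $K$-regular variable. For every $\gamma_0>0$ there are $\beta_0,c_0>0$, depending only on $K$ and $\gamma_0$, such that the following holds for $r\le c_0p$ with probability $1-o(1)$ as $p\to\infty$. The singular values of $\Xi$ lie in $[\sqrt p/K,\ 3K\sqrt p]$, and every submatrix with at most $\beta_0p$ rows has norm at most $\gamma_0\sqrt p$.*

*Proof.* The entries are symmetric and uniformly sub-exponential, with variances in $[2K^{-2},4K^2]$. Fix a small $\delta>0$. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ keeps the entries of modulus at most a constant $D$. Both parts have mean zero.

Latała (2005) proved that a matrix $E$ with independent mean-zero entries satisfies
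$$\mathbb E\|E\|=O\Big(\max_i\big(\textstyle\sum_j\mathbb EE_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EE_{ij}^2\big)^{1/2}+\big(\sum_{ij}\mathbb EE_{ij}^4\big)^{1/4}\Big).$$
For $D$ large enough, it follows that $\mathbb E\|\Xi''\|\le\delta\sqrt p$. We may also assume that the entries of $\Xi''$ have variance at most $\delta$.

Let $u,v$ be top singular vectors of $\Xi''$. Changing entry $(i,j)$ by $x$ lowers the norm by at most $|u_iv_jx|$, and $\sum_{ij}u_i^2v_j^2=1$. The Efron–Stein inequality thus bounds $\operatorname{Var}\|\Xi''\|$ by the expected largest squared change under resampling, which is $O(\log^2p)$. So $\|\Xi''\|\le2\delta\sqrt p$ with probability $1-o(1)$.

The rows of $\Xi'$ are i.i.d. and sub-Gaussian with constant $O(D)$. We use two standard consequences (Vershynin, 2012, Theorem 5.39 and Remark 5.40):

- If $c_0$ is small in terms of $D$ and $\delta$, then $\Xi'^T\Xi'/p$ is within $\delta$ of its expectation in spectral norm, with probability $1-o(1)$.
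- A fixed set of $l$ rows has norm $O\big(D(\sqrt l+\sqrt r+s)\big)$ with probability at least $1-2e^{-s^2}$.

The expectation in the first statement is diagonal, with entries in $[2K^{-2}-\delta,4K^2]$. For small $\delta$ this gives the singular value bounds.

In the second statement take $s^2=2\beta_0p\log(e/\beta_0)$. There are at most $e^{s^2/2}$ sets of at most $\beta_0p$ rows, so a union bound applies. Choosing $\delta$ small, and then $\beta_0$ and $c_0$ small, proves the claim about submatrices. ∎

**Lemma A.2.** *In the independent model there are $\beta,c>0$, depending only on $K$, with the following property. For $r$ and $k$ as in Theorem 5.2, with probability $1-o(1)$, the pair $(W,H)$ is $(3K^2,\beta)$-regular and the differenced blocks satisfy Assumption 4.*

*Proof.* The choice $\kappa_0=3K^2$ fixes $\gamma$. The odd rows of $\nabla W$ form a matrix as in Lemma A.1, and so do the even rows. The same is true of $\nabla H^T$. Apply the lemma with $\gamma_0=\gamma/K$ and add the squared bounds for the two halves. This gives regularity for every $\beta\le\beta_0/3$.

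For Assumption 4, let $k\ge1$ and $n'=n-1$. Let $\Gamma$ consist of the $k$ rows of $H\nabla^T$ whose indices are outside $A$. Since $\nabla W$ has full column rank, $B^\circ$ has the same row space as $\Gamma$. Also $\Gamma\Gamma^T\succeq(n'/K^2)I$.

Let $g_j$ be the columns of $\Gamma$, and take $v_j=(\Gamma\Gamma^T)^{-1/2}g_j$. By Cauchy–Schwarz, it suffices to show that
$$\sum_j\big(v_j^T\Theta v_j-\operatorname{tr}\Theta/n'\big)^2\le\tau\quad\text{for all symmetric }\Theta\text{ with }\|\Theta\|_F\le1.\tag{5}$$
The number $\operatorname{tr}\Theta/n'$ is the average of the $v_j^T\Theta v_j$. Replacing it by any other constant can only increase the sum. The left side of (5) is therefore at most $\sum_j\langle\xi_j,\Theta'\rangle^2$, where
$$\xi_j=g_jg_j^T-\mathbb E\,g_1g_1^T,\qquad\Theta'=(\Gamma\Gamma^T)^{-1/2}\Theta(\Gamma\Gamma^T)^{-1/2},\qquad\|\Theta'\|_F\le K^2/n'.$$

View the $\xi_j$ as vectors in $\mathbb R^{k^2}$. The coordinates of $g_j$ are independent and centered, with bounded fourth moments. Hence $\operatorname{Var}(g_j^TEg_j)=O(\|E\|_F^2)$ for every fixed $E$, which means that $\|\mathbb E\,\xi_j\xi_j^T\|=O(1)$. With probability $1-o(1)$, all entries of $\Gamma$ are $O(\log n)$. In that case $\|\xi_j\|^2\le R$ for all $j$, where $R=O(k^2\log^4n)$.

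The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $l\times l$ matrices, each of norm at most $R$. If the expectation of the sum has norm at most $s/e^2$, then the sum has norm above $s$ with probability at most $l\,e^{-s/R}$.

Apply this to $\xi_j\xi_j^T\mathbf 1\{\|\xi_j\|^2\le R\}$, separately for odd and even $j$, with $s$ a large constant times $n$. Since $n/R=\Omega(\log^2n)$, we obtain $\|\sum_j\xi_j\xi_j^T\|=O(n)$ with probability $1-o(1)$.

The left side of (5) is then $O(1/n')$, uniformly in $\Theta$. This is at most $\tau=\gamma^4/(4\beta n')$ for a sufficiently small constant $\beta\le\gamma^2/2$. ∎

With these two lemmas we can prove Theorem 5.2.

*Proof of Theorem 5.2.* Consider the independent model. By Lemma A.2 and Theorem 5.1(a), it remains only to locate the anchors. By Lemma 3.1, a column of $\mathcal T_c(\nabla X)$ with coefficient vector $h$ has norm $(1\pm2\gamma)\|\nabla Wh\|=\Theta(\sqrt m\,\|h\|)$. For an anchor, $\|h\|=1$.

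A $K$-regular variable satisfies $\mathbb E\xi^4=O((\mathbb E\xi^2)^2)$. By the Paley–Zygmund inequality, $\xi^2\ge1/(2K^2)$ with probability $\Omega(1)$. Since $r\ge\log^2n$, a Chernoff bound shows that all columns of $H$ have norm $\Omega(\sqrt r)$ with probability $1-o(1)$. The anchors are therefore the $r-k$ columns with the smallest trimmed norms.

In the Dirichlet model, $H_j=G_j/\|G_j\|_1$, where $G$ has independent $\mathrm{Gamma}(a_i,1)$ entries. These entries are $K'$-regular for some $K'$ depending only on $K$. With probability $1-o(1)$, every $j$ satisfies
$$\|H_j\|^2\le\|G_j\|_\infty/\|G_j\|_1=O(\log n/r)=o(1).$$
The anchors are now the columns with the largest trimmed norms.

Having found them, multiply each remaining column of $X$ by a fresh $\mathrm{Gamma}(\sum_ia_i,1)$ variable. This preserves the support of $S$. By the Gamma–Dirichlet relation, it turns $H$ into a matrix with independent Gamma entries. Lemma A.2 and Theorem 5.1(a) recover the rescaled background. All multipliers lie in $[1,2r]$ with probability $1-o(1)$, so dividing them out preserves the accuracy.

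None of the events used above depends on $S$. The conclusion therefore holds for all admissible $S$ simultaneously. ∎
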